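\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem*{Assumption}{Assumption}
\numberwithin{equation}{section}

\def\N{\mathbb{N}}\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\F{\mathbb{F}}
\def\P{\mathbb{P}}\def\HH{\mathbb{H}}\def\XX{\mathbb{X}}\def\GG{\mathbb{G}}
\def\Dc{\mathcal{D}}\def\Ec{\mathcal{E}}\def\Fc{\mathcal{F}}\def\Hc{\mathcal{H}}
\def\Kc{\mathcal{K}}\def\Lc{\mathcal{L}}\def\Qc{\mathcal{Q}}\def\Xc{\mathcal{X}}
\def\eps{\varepsilon}\def\one{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The finite population correction in mean field optimal stopping\\ with uncontrolled state}
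\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the cooperative $N$-player stopping problem whose limit is the mean field optimal stopping problem with uncontrolled state. The players have a constant invertible volatility, and a bounded smooth interaction in the drift and in the running reward. The terminal reward is bounded, Lipschitz and semiconvex, as for an American put. For almost every running reward in a family with countably many parameters, we prove that the values satisfy $V^N=V+(B+I)/N+o(1/N)$, and we identify both constants. The constant $B$ is the weak error of the mean field stopping rule, and $I\geq0$ is the value of observing the population. The mean field rule loses $I/N+o(1/N)$, whereas the rule obtained by inserting the empirical measure in the extended value function loses only $o(1/N)$. No regularity of the free boundary is assumed. The main tool is a second-order expansion of the value of an optimal stopping problem, which holds for an arbitrary continuous gain process with integrable supremum and almost every running reward in the same family.
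\end{abstract}

\section{Introduction}

This article concerns a social planner who chooses a stopping time for each of $N$ players. The states of the players solve
\begin{equation}\label{SDE_N}
dX^i_t \ = \ b(t,X^i_t,m^N_t)dt+\sigma dW^i_t,\qquad X^i_0=\xi^i,\qquad m^N_t \ = \ \int\phi\,d\mu^N_t,
\end{equation}
where $\mu^N_t=\frac1N\sum_j\delta_{X^j_t}$, the $\xi^i$ have law $\mu$, the $W^i$ are Brownian motions, and all of them are independent. The states keep evolving and interacting after the players have been stopped. The planner observes all the states, and the value of the problem is
\begin{equation}\label{V_N}
V^N \ = \ \sup_{\tau_1,\dots,\tau_N\leq T}\ \frac1N\sum_{i=1}^N\E\bigg[\int_0^{\tau_i}\big(f(t,X^i_t,m^N_t)+\theta(t,X^i_t)\big)dt+g(\tau_i,X^i_{\tau_i})\bigg].
\end{equation}
We single out the part $\theta$ of the running reward because it will serve as a parameter.

As $N\to\infty$, one is led to the optimal stopping of a McKean-Vlasov diffusion $X$ whose law is not affected by the stopping time. Cosso and Perelli \cite{CP} solve this problem by means of an extended value function $\tilde V(t,x,\nu)$, in which position and law are separate variables. They show that the value is $V=\int\tilde V(0,x,\mu)\mu(dx)$, and that it is optimal to stop when $\tilde V(t,X_t,\P_{X_t})$ first meets the terminal reward. They expect their problem to be the limit of the planner's problem, and leave the convergence open.

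For Lipschitz rewards, the usual coupling gives $|V^N-V|\leq CN^{-1/2}$. This estimate ignores the feature that distinguishes the two problems: the planner sees the fluctuations of $\mu^N$ and can react to them. We determine what this information is worth and how to use it. There are two natural rules for player $i$:
\begin{equation}\label{rules}
\begin{aligned}
\tau^*_i \ &= \ \inf\big\{t \ \big| \ \tilde V(t,X^i_t,\P_{X_t})=g(t,X^i_t)\big\},\\
\hat\tau_i \ &= \ \inf\big\{t \ \big| \ \tilde V(t,X^i_t,\mu^N_t)=g(t,X^i_t)\big\}.
\end{aligned}
\end{equation}
Let $J^N(\tau^*)$ and $J^N(\hat\tau)$ be their rewards in \eqref{V_N}. We assume that $\sigma$ is constant and invertible, that the interaction is bounded and smooth, and that $g$ is bounded, Lipschitz and semiconvex. We take $\theta=\sum_jz_je_j$, for a fixed and sufficiently rich sequence of functions $(e_j)$; see Section \ref{S:problem}. Our main result (Theorem \ref{T:main}) states that, for almost every $z\in[-1,1]^\N$,
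\[
V^N=V+\frac{B+I}N+o\Big(\frac1N\Big),\qquad V^N-J^N(\tau^*)=\frac IN+o\Big(\frac1N\Big),\qquad V^N-J^N(\hat\tau)=o\Big(\frac1N\Big).
\]
Thus the dependence of $\tilde V$ on the measure recovers the whole gain $I/N$. This gain can be positive (Remark \ref{R:positive}). Some running rewards have to be excluded, since $V^N-V$ can be of order $N^{-1/2}$ even for smooth data (Remark \ref{R:necessary}).

The constant $B$ is an explicit expectation. To describe $I$, let $u^h(t,x)$ be the value function of the limit problem, along the flow $(\P_{X_t})$, when $h$ is added to the running reward. We prove that, for almost every $z$ and all but countably many $t$, the limit
\begin{equation}\label{Q_intro}
Q_t(h) \ = \ \lim_{\eps\to0}\frac1{\eps^2}\,\E\Big[\one_{\{\tau^*>t\}}\big(u^{\eps h}+u^{-\eps h}-2u^0\big)(t,X_t)\Big]
\end{equation}
exists for every bounded continuous $h$ and is quadratic in $h$ (Theorem \ref{T:hessian}). The measure $-dQ_t$ splits the Hessian of the value according to the time at which the decision to stop is taken. Then
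\[
I \ = \ \frac12\,\E\int_{[0,T]}(-dQ_t)(k_t),
\]
where $k_t$ is the forecast, at time $t$, of the effect that one player has on the running reward of another.

The difficulty is that $\tilde V$ solves a variational inequality, so it is in general not twice differentiable, and its free boundary may be singular. We do not study the free boundary. We bound the cost of stopping at a wrong time by a Gittins index, and we apply differentiation theorems for measures and for convex functions. The key point is that, for almost every $z$, the same trajectory is rarely close to indifference at two separate times. Hence only the information available near one stopping time matters at second order (Theorem \ref{T:signal}). This part of the argument uses neither the Markov property nor ellipticity.

\medskip
For problems in which stopping does affect the population, introduced in \cite{TTZ1}, the convergence of the values is studied in \cite{TTZ3,He,CJS,BEH}. Errors of order $N^{-1/2}$ appear in \cite{MZL}, for finite state spaces, and in \cite{BS}, for regression on particle systems. Without optimization, expansions in powers of $1/N$ are known for smooth functionals \cite{CST}; see also \cite{AL,GHW} for recent sharp rates. For the control of the drift, the rate $1/N$ is proved in \cite{CJMS} in the region where the value function is smooth, and small noise expansions in such regions go back to \cite{Fleming}. The rule $\hat\tau$ is a re-solving policy. For finite models in discrete time, such policies lose $O(1/N)$ under a nondegeneracy condition \cite{GGY}. Second-order expansions for the elliptic obstacle problem are obtained in \cite{SS} when the free boundary is regular. The index that we use comes from \cite{EK,BE,BF}, our pathwise treatment of the particle system follows \cite{Tanaka}, and our notion of genericity is in the spirit of prevalence \cite{HSY}. We are not aware of an earlier identification of the coefficient of $1/N$, or of an explicit rule with loss $o(1/N)$, for mean field optimal stopping in continuous time.

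\medskip
The plan is the following. Section \ref{S:problem} contains the assumptions and some properties of the limit problem. In Section \ref{S:hessian} we construct the forms $Q_t$ for a general stopping problem, and in Section \ref{S:signal} we compute the value of a small signal which is revealed over time. Section \ref{S:fluct} describes the fluctuations of the population. The main theorem is stated and proved in Section \ref{S:main}.

\section{The $N$-player problem and its mean field limit}\label{S:problem}

\textbf{Framework.} We fix $T>0$, $\mu\in\mathcal P_2(\R^d)$ and a separable Hilbert space $\HH$. We set
\[
\XX=C([0,T];\HH),\qquad \Dc=C_b([0,T)\times\R^d),
\]
and denote supremum norms by $\|\cdot\|$. All filtrations are augmented so as to satisfy the usual conditions, and all stopping times take values in $[0,T]$. In \eqref{V_N} the filtration is generated by $(\xi^i,W^i)_{i\leq N}$.

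\begin{Assumption}[\textbf{A$_{b,\sigma}$}]\quad
\begin{enumerate}[\upshape1)]
\item $\sigma$ is a constant invertible $d\times d$ matrix;
\item $\phi\colon\R^d\to\HH$ and $b\colon[0,T]\times\R^d\times\HH\to\R^d$ are three times differentiable in $x$ and in $(x,y)$ respectively; they are bounded and continuous, and so are these derivatives.
\end{enumerate}
\end{Assumption}

\begin{Assumption}[\textbf{A$_{f,g}$}]\quad
\begin{enumerate}[\upshape1)]
\item $f\colon[0,T]\times\R^d\times\HH\to\R$ is three times differentiable in $y$; it is bounded and continuous, and so are these derivatives;
\item $g\colon[0,T]\times\R^d\to\R$ is bounded and Lipschitz, and there is $K$ such that $g(t,\cdot)+K|\cdot|^2$ is convex for every $t$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}[\textbf{A$_\theta$}]
We have $\theta=\sum_{j\geq0}z_je_j$ with $z\in[-1,1]^\N$, where $(e_j)$ is a fixed sequence in $C_b([0,T]\times\R^d)$ such that:
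\begin{enumerate}[\upshape1)]
\item $\sum_j\|e_j\|<\infty$, and $e_0$ is a positive constant;
\item for every rational $s\in(0,T)$, some $e_j$ is a positive multiple of $((s-t)^+)^3$;
\item the closure of the linear span $\Ec$ of $(e_j)$ contains all continuous functions with compact support.
\end{enumerate}
\end{Assumption}

\noindent The words ``almost every $\theta$'' refer to the product of the uniform laws on $[-1,1]$.

\begin{Remark}
The $e_j$ can be chosen as small as we wish in $C^2_b$. The discounted put $e^{-rt}(K-e^x)^+$ is an admissible terminal reward. Taking for $\HH$ a Sobolev space of sufficiently negative order and $\phi(x)=\delta_x$, one covers convolution interactions with a smooth and rapidly decreasing kernel.
\end{Remark}

\noindent\textbf{The limit problem.} Let $(\Omega,\F,\P)$ be the canonical space of a pair $\omega=(\xi,W)$, with $\xi$ of law $\mu$ and $W$ an independent Brownian motion. Let $X$ solve
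\[
dX_t=b(t,X_t,m_t)dt+\sigma dW_t,\qquad X_0=\xi,\qquad m_t=\E[\phi(X_t)].
\]
For $k\in\Dc$ we define the gain processes
\begin{equation}\label{gain}
G_t=g(t,X_t)+\int_0^tf(s,X_s,m_s)ds,\qquad G^k_t=G_t+\int_0^tk(s,X_s)ds.
\end{equation}
We use two families of standard stopping problems on $\R^d$, both with volatility $\sigma$ and terminal reward $g$.
\begin{itemize}
\item For $h\in\Dc$, $u^h$ is the value function for the drift $b(t,x,m_t)$ and the running reward $f(t,x,m_t)+\theta+h$.
\item For $p\in\XX$, $u^{[p]}$ is the value function for the drift $b^p(t,x)=b(t,x,m_t+p_t)$ and the running reward $f^p+\theta$, where $f^p(t,x)=f(t,x,m_t+p_t)$.
\end{itemize}
We write $u=u^0=u^{[0]}$. Let $(\P^{t,\nu}_r)_{r\geq t}$ be the McKean-Vlasov flow started from $\nu$ at time $t$. The extended value function of \cite{CP} is the continuous function given by
\begin{equation}\label{Vtilde}
\tilde V(t,x,\nu)=u^{[p]}(t,x),\qquad\text{whenever }\ m_r+p_r=\int\phi\,d\P^{t,\nu}_r\ \text{ for }r\in[t,T].
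\end{equation}
The value of the limit problem is $V=\E[u(0,\xi)]$, and its smallest optimal stopping time is $\tau^*=\inf\{t\,|\,u(t,X_t)=g(t,X_t)\}$.

The next result turns a change of the mean field into a change of the running reward. Set
\[
\Hc(t,x,y)=f(t,x,y)+\nabla u(t,x)\cdot b(t,x,y),\qquad(\alpha p)(t,x)=\partial_y\Hc(t,x,m_t)\,p_t.
\]

\begin{Proposition}\label{P:reg}\quad
\begin{enumerate}[\upshape(i)]
\item $\nabla u$ is bounded and continuous on $[0,T)\times\R^d$, so $\alpha\colon\XX\to\Dc$ is a bounded linear map. There is a bounded adapted process $\ell\geq0$ such that $\ell_{\tau^*}=0$ and
\[
G^\theta_t=u(0,\xi)+\int_0^t\nabla u(s,X_s)\cdot\sigma dW_s-\ell_t.
\]
\item If $\|p\|\leq2\|\phi\|$, there is $h^{[p]}\in\Dc$ such that $u^{[p]}=u^{h^{[p]}}$ and $\|h^{[p]}-\alpha p\|\leq C\|p\|^{4/3}$.
\end{enumerate}
\end{Proposition}

\begin{proof}
The constants below do not depend on $p$. Let $\Lc^p$ and $P_{t,s}$ be the generator and the transition operators for the drift $b^p$. The bounded solutions of the penalized equations
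\[
(\partial_t+\Lc^p)u_n+f^p+\theta+a_n=0,\qquad a_n=n(g-u_n)^+,\qquad u_n(T,\cdot)=g(T,\cdot),
\]
increase to $u^{[p]}$, see \cite[Sections 6 and 8]{EKPPQ}. Since $a_n\geq n(g-u_n)$, the function $u_n$ dominates the reward for stopping after an independent exponential time of rate $n$, or at $T$ if this comes first. The mollifications of $g$ satisfy $(\partial_t+\Lc^p)g\geq-C$, so this reward is at least $g-C/n$. Hence $0\leq a_n\leq C$.

Duhamel's formula and the bound $\|\nabla P_{t,s}\varphi\|\leq C\min\{(s-t)^{-1/2}\|\varphi\|,\mathrm{Lip}\,\varphi\}$ give $|\nabla u_n|\leq C$. By the interior $L^q$ estimates, $u^{[p]}\in W^{1,2}_{q,\mathrm{loc}}([0,T)\times\R^d)$ for every $q<\infty$. Its gradient is bounded and continuous, and
\[
(\partial_t+\Lc^p)u^{[p]}+f^p+\theta=-a^{[p]},\qquad0\leq a^{[p]}\leq C,\qquad a^{[p]}=0\ \text{ on }\{u^{[p]}>g\}.
\]
The It\^o-Krylov formula gives (i), with $\ell_t=(u-g)(t,X_t)+\int_0^ta^{[0]}(s,X_s)ds$.

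Put $h^{[p]}=f^p-f^0+\nabla u^{[p]}\cdot(b^p-b^0)$. The equation becomes $(\partial_t+\Lc^0)u^{[p]}+f^0+\theta+h^{[p]}=-a^{[p]}$, and the same formula verifies that $u^{[p]}=u^{h^{[p]}}$. In particular $w=u^{[p]}-u$ satisfies $\|w\|\leq C\|p\|$. Moreover $w$ solves a backward heat equation with bounded source and zero terminal value, so $\nabla w$ is uniformly $\frac12$-H\"older in $x$. By interpolation $\|\nabla w\|\leq C\|p\|^{1/3}$, and (ii) follows.
\end{proof}

\section{Second-order expansion of an optimal stopping problem}\label{S:hessian}

\textbf{General setting.} In this section and the next, $(\Omega,\F,\P)$ is any filtered space, $X$ is any progressive process in $\R^d$, and $G$ is any continuous adapted process with $\E[\sup_t|G_t|]<\infty$. We only assume (\textbf{A$_\theta$}). We define $G^k$ as in \eqref{gain}, and write $\int_\rho^\tau h$ for the signed integral $\int_\rho^\tau h(t,X_t)dt$. Let
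\[
Y^k_t=\esssup_{\tau\geq t}\E[G^k_\tau-G^k_t\,|\,\Fc_t],\qquad\tau^k_\rho=\inf\{t\geq\rho\,|\,Y^k_t=0\},\qquad\tau^k=\tau^k_0,\qquad\tau^*=\tau^\theta,
\]
where $Y^k$ is taken right-continuous. The time $\tau^k_\rho$ is optimal for $G^k$ among the stopping times $\tau\geq\rho$, see \cite[Theorem 2.2]{PS} and \cite[Appendix D]{KS}. Both $Y^k$ and $\tau^k_\rho$ are nondecreasing in $k$. From optimality and the identity $G^k_\tau+G^k_\nu=G^k_{\tau\vee\nu}+G^k_{\tau\wedge\nu}$ we get
\begin{equation}\label{lattice}
\E[G^k_\tau]\leq\E\big[G^k_{\tau\vee\tau^k_\rho}\big],\qquad\E[G^k_\tau]\leq\E\big[G^k_{\tau\wedge\tau^k_\rho}\big],\qquad\text{for }\tau\geq\rho.
\end{equation}
For $A\in\Fc_\rho$ and $h\in\Dc$, we measure the gain from adapting the stopping time to the perturbation $h$ by
\[
\Delta_\rho(h;A)=\sup_{\tau\geq\rho}\E\Big[\one_A\Big(G^{\theta+h}_\tau-G^{\theta+h}_{\tau^\theta_\rho}\Big)\Big],\qquad\Delta(h)=\Delta_0(h;\Omega).
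\]
This quantity is nonnegative, convex in $h$ and additive in $A$. It is the remainder in the first-order expansion of the value, since
\[
\sup_\tau\E[G^{\theta+h}_\tau]=\sup_\tau\E[G^\theta_\tau]+\E\int_0^{\tau^*}h+\Delta(h).
\]

\noindent\textbf{The index.} For $s\leq t<T$ let
\[
M^s_t=\sup\{\lambda\in\mathbb Q\,|\,t<\tau_s^{\theta-\lambda}\},\qquad M_t=M^0_t.
\]
This is the largest waiting cost under which one continues from $s$ beyond $t$, that is, the running infimum of the Gittins index. Adding a constant to $\theta$ adds the same constant to $M^s$. For every real $\lambda$,
\begin{equation}\label{levels}
\{M^s_t>\lambda\}\subset\{t<\tau^{\theta-\lambda}_s\}\subset\{M^s_t\geq\lambda\}.
\end{equation}
The next lemma is a form of the representation in \cite{BE,BF}. We include a direct proof.

\begin{Lemma}\label{L:loss}
For every stopping time $\tau\geq s$ and every $A\in\Fc_s$,
\[
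\E\big[\one_A(G^\theta_{\tau^\theta_s}-G^\theta_\tau)\big] \ \geq \ \E\bigg[\one_A\int_{\tau\wedge\tau^\theta_s}^{\tau\vee\tau^\theta_s}|M^s_t|dt\bigg].
\]
\end{Lemma}

\begin{proof}
Replacing $\tau$ by $\tau^\theta_s$ outside $A$, we may take $A=\Omega$. Each side is the sum of its values at $\tau\vee\tau^\theta_s$ and $\tau\wedge\tau^\theta_s$. Suppose that $\tau\geq\tau^\theta_s$. Given $\eta>0$ and $K\in\N$, let $\nu_i=\tau\wedge\tau_s^{\theta+i\eta}$ for $0\leq i\leq K$, and $\nu_{K+1}=\tau$. Applying \eqref{lattice} to $\nu_{i+1}$ with $k=\theta+i\eta$, we find $\E[G^\theta_{\nu_i}-G^\theta_{\nu_{i+1}}]\geq i\eta\,\E[\nu_{i+1}-\nu_i]$. We sum over $i$ and use \eqref{levels}:
\[
\E[G^\theta_{\tau^\theta_s}-G^\theta_\tau]\geq\eta\sum_{i=1}^K\E[\tau-\nu_i]\geq\E\int_{\tau^\theta_s}^\tau\eta\sum_{i=1}^K\one_{\{M^s_t<-i\eta\}}dt.
\]
Now let $K\to\infty$ and $\eta\to0$. If $\tau\leq\tau^\theta_s$, argue in the same way with $\nu_i=\tau\vee\tau_s^{\theta-i\eta}$.
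\end{proof}

In particular $M^s_t$ is finite for $t\in(s,T)$. Define
\[
w_s(r;A)=\E\bigg[\one_A\int_s^T\one_{\{|M^s_t|\leq r\}}dt\bigg].
\]
Lemma \ref{L:loss} and \eqref{levels} give
\begin{gather}
\Delta_s(h;A)\leq\E\bigg[\one_A\int_s^T\big(|h(t,X_t)|-|M^s_t|\big)^+dt\bigg]\leq\|h\|\,w_s(\|h\|;A),\label{Delta_w}\\
\E\big[\one_A(\tau_s^{\theta+r}-\tau_s^{\theta-r})\big]\leq w_s(r;A).\label{tau_w}
\end{gather}

\noindent\textbf{Regular running rewards.} Let $\Ec_{\mathbb Q}$ be the set of finite rational combinations of the $e_j$, and let $K_n=[0,T-1/n]\times\{|x|\leq n\}$.

\begin{Definition}\label{D:regular}
We call $\theta$ regular if the following conditions hold.
\begin{enumerate}[\upshape(R1)]
\item $\sup_{r>0}w_s(r;\Omega)/r<\infty$ for every rational $s\in[0,T)$.
\item $\lim_n\limsup_{r\downarrow0}\frac1r\,\E\int_0^T\one_{\{|M_t|\leq r,\,(t,X_t)\notin K_n\}}dt=0$.
\item $\lim_n\limsup_{r\downarrow0}\frac1r\,w_s(r;\{|M_{s'}|\leq2^{-n}\})=0$ for all rationals $0<s'<s<T$.
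\item Let $(s,A)=(0,\Omega)$, or let $s\in(0,T)$ be rational and $A=\{\tau^k>s\}$ with $k\in\Ec_{\mathbb Q}$. Then $2\eps^{-2}\Delta_s(\eps h;A)$ converges as $\eps\downarrow0$ to a quadratic form $Q_{s,A}(h)$, for all $h\in\Ec$.
\end{enumerate}
\end{Definition}

\noindent Condition (R3) says that near indifference both before $s'$ and after $s$ is negligible.

\begin{Proposition}\label{P:generic}
Almost every $\theta$ is regular.
\end{Proposition}

\begin{proof}
The processes $Y^\theta$ and $M^s$ are Lipschitz in $\theta$ for the uniform norm, so the conditions define Borel sets of parameters. There are countably many conditions. By Fubini's theorem, we may check each one by varying finitely many coordinates of $z$.

\vspace{2mm}\noindent\textsc{Step} 1. \emph{Absence of ties.} Fix rationals $0<s'<s<T$, and let $e_j$ be a positive multiple of $((s-t)^+)^3$. The process $M^s$ does not depend on $z_j$. There is $c>0$ such that $\int_t^re_j\geq c(r-t)$ whenever $t\leq s'$ and $t\leq r\leq T$. Hence $Y^{k+ae_j}\geq Y^{k+ac}$ on $[0,s']$, for all $k$ and $a>0$. Raising $z_j$ by $a$ therefore raises $M_{s'}$ by at least $ac$. So the sets $\{(t,\omega)\,|\,M^s_t=M_{s'}\}$ corresponding to different values of $z_j$ are essentially disjoint, and all but countably many are null. Thus, for almost every $z$,
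\begin{equation}\label{notie}
M^s_t\neq M_{s'}\qquad dt\otimes d\P\text{-a.e. on }(s,T)\times\Omega.
\end{equation}

\noindent\textsc{Step} 2. \emph{Conditions} (R1)--(R3). Let $\nu$ be a finite measure on $\R$. For almost every $\lambda$, the ratio $\nu([\lambda-r,\lambda+r])/2r$ is bounded in $r$, and as $r\downarrow0$ it tends to the density of the absolutely continuous part of $\nu$, see \cite[Section 1.6]{EG}. If measures $\nu_n$ decrease and their masses tend to zero, these densities tend to zero almost everywhere.

A change of $z_0$ translates all the indices by the same amount, and preserves \eqref{notie}. We get (R1) for almost every $z_0$ by taking for $\nu$ the image of $dt\otimes d\P$ under $M^s$. For (R2), we first restrict $dt\otimes d\P$ to $\{(t,X_t)\notin K_n\}$. For (R3), we restrict it to $\{|M^s_t-M_{s'}|\leq2^{1-n}\}$. These sets do not depend on $z_0$, and their measures tend to zero, in the last case by \eqref{notie}.

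\vspace{2mm}\noindent\textsc{Step} 3. \emph{Condition} (R4). The event $A$ does not depend on $z$, and $\sup_{\tau\geq s}\E[\one_AG^\theta_\tau]$ is a convex function of $(z_0,\dots,z_n)$. By Alexandrov's theorem \cite[Section 6.4]{EG}, it has a second-order Taylor expansion at almost every point. At such a point its gradient coincides with the subgradient $h\mapsto\E[\one_A\int_0^{\tau^\theta_s}h]$. This proves (R4) on the span of $e_0,\dots,e_n$, for every $n$.
\end{proof}

From now on $\theta$ is regular, and constants may depend on it. By (R1) and \eqref{Delta_w},
\begin{equation}\label{growth}
\Delta(h)\leq C\|h\|^2,\qquad h\in\Dc.
\end{equation}

\begin{Theorem}\label{T:hessian}
Let $\theta$ be regular. There is a nonincreasing family $(Q_t)_{t\in\R}$ of nonnegative quadratic forms on $\Dc$, equal to a fixed form $Q$ for $t<0$ and to zero for $t\geq T$, with the following properties for every $h\in\Dc$:
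\begin{enumerate}[\upshape(i)]
\item $\Delta(\eps h)=\frac12\eps^2Q(h)+o(\eps^2)$;
\item $(Q_s-Q_t)(h)\leq2\|h\|^2(Q_s-Q_t)(1)$ for $s<t$;
\item $\Delta_t(\eps h;\{\tau^*>t\})=\frac12\eps^2Q_t(h)+o(\eps^2)$ at every continuity point $t\in(0,T)$ of $t\mapsto Q_t(1)$.
\end{enumerate}
\end{Theorem}

\noindent In the setting of Section \ref{S:problem}, adding (iii) for $h$ and $-h$ gives \eqref{Q_intro}.

\begin{proof}
We first record two inequalities. Splitting $\tau$ into $\tau\vee\tau^\theta_\rho$ and $\tau\wedge\tau^\theta_\rho$ gives
\begin{equation}\label{compare1}
\Delta_\rho(h;A)\leq\Delta_\rho(\|h\|;A)+\Delta_\rho(-\|h\|;A).
\end{equation}
If $s\leq t$, $A\in\Fc_s$ and $A\subset\{\tau^*\geq s\}$, then using $\tau^*$ on $\{\tau^*\leq t\}$ gives
\begin{equation}\label{compare2}
\Delta_t(h;A\cap\{\tau^*>t\})\leq\Delta_s(h;A).
\end{equation}
Choose $\theta_n\in\Ec_{\mathbb Q}$ with $\theta-2^{1-n}\leq\theta_n\leq\theta-2^{-n}$, and set
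\[
\rho_n=\tau^{\theta_n},\qquad\bar\rho_n=\tau^{\theta+2^{-n}}.
\]
Then $\rho_n\leq\rho_{n+1}\leq\tau^*\leq\bar\rho_n$. By \eqref{levels},
\begin{equation}\label{straddle}
\{\rho_n\leq s'<\bar\rho_n\}\subset\{|M_{s'}|\leq2^{1-n}\}.
\end{equation}

\noindent\textsc{Step} 1. \emph{Extension to $\Dc$.} Let $(s,A)=(0,\Omega)$, or let $s\in(0,T)$ be rational and $A=\{\rho_n>s\}$. By \eqref{compare2}, $\Delta_s(\cdot\,;A)\leq\Delta$. Let $\overline q(h)$ and $\underline q(h)$ be the upper and lower limits of $(2\eps^{-2}\Delta_s(\eps h;A))^{1/2}$ as $\eps\downarrow0$. Convexity and homogeneity give
\[
\overline q(h+k)\leq\overline q(h)+\overline q(k),\qquad\underline q(h+k)\leq\underline q(h)+\overline q(k).
\]
Given $h\in\Dc$, choose a bounded sequence $h_i\in\Ec$ converging to $h$ uniformly on each $K_n$. By \eqref{Delta_w}, (R1) and (R2), $\overline q(\pm(h-h_i))\to0$. Hence $\overline q(h)^2=\underline q(h)^2=\lim_iQ_{s,A}(h_i)$. Linear combinations of approximating sequences are approximating sequences, so the limit is quadratic in $h$. Thus (R4) holds on $\Dc$ for these pairs $(s,A)$. This proves (i), with $Q=Q_{0,\Omega}$.

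\vspace{2mm}\noindent\textsc{Step} 2. \emph{Construction of $Q_t$.} Put $Q^n_s=Q_{s,\{\rho_n>s\}}$ for rational $s\in(0,T)$, $Q^n_s=Q$ for $s<0$, and $Q^n_s=0$ for $s\geq T$. If $\|h\|\leq2^{-n}$, then $\tau^{\theta+h}\geq\rho_n$. So $\tau^{\theta+h}_{\rho_n}=\tau^{\theta+h}$, and on $\{\rho_n>s\}$ this time also equals $\tau^{\theta+h}_s$. It follows that
\begin{equation}\label{Qn}
\Delta_{\rho_n}(\eps h;\{\rho_n>s\})=\tfrac12\eps^2Q^n_s(h)+o(\eps^2).
\end{equation}
By additivity in the event, $Q^n_s$ is nondecreasing in $n$ and nonincreasing in $s$. Define $Q_s=\lim_nQ^n_s$ for the above values of $s$, and take limits from the right at the other times. Inequality \eqref{compare1} gives (ii), and also
\begin{equation}\label{Qn_unif}
0\leq(Q_s-Q^n_s)(h)\leq2\|h\|^2(Q_s-Q^n_s)(1).
\end{equation}

\noindent\textsc{Step} 3. \emph{Proof of} (iii). Take rationals $0<s'<s<t<s''<T$. By \eqref{compare2},
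\begin{align*}
\Delta_{s''}(\eps h;\{\rho_n>s''\}) \ &\leq \ \Delta_t(\eps h;\{\tau^*>t\})\\
&\leq \ \Delta_{s'}(\eps h;\{\rho_n>s'\})+\Delta_s(\eps h;\{\rho_n\leq s'<\tau^*\}).
\end{align*}
Multiply by $2\eps^{-2}$, let $\eps\to0$ and then $n\to\infty$. The last term disappears by \eqref{Delta_w}, \eqref{straddle} and (R3). So all limit points of the middle term lie between $Q_{s''}(h)$ and $Q_{s'}(h)$. Now let $s'$ and $s''$ tend to $t$ and use (ii).
\end{proof}

We use the same symbol for a quadratic form and its bilinear form. We extend paths $k,k'\in C([0,T];\Dc)$ by constants outside $[0,T]$, write $\|k\|_*=\sup_t\|k_t\|$, and define the Riemann-Stieltjes integral
\begin{equation}\label{RS}
\Qc(k,k')=\int_{[0,T]}(-dQ_t)(k_t,k'_t)=\lim\sum_j(Q_{s_j}-Q_{s_{j+1}})(k_{s_j},k'_{s_j}).
\end{equation}
The limit is over partitions of a neighbourhood of $[0,T]$ with mesh tending to zero. By (ii), it exists uniformly on compact sets of paths, and $|\Qc(k,k')|\leq C\|k\|_*\|k'\|_*$.

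\section{The value of a small signal}\label{S:signal}

We now perturb the running reward by a small random function, which is independent of $\F$ and is learnt progressively.

\vspace{2mm}\noindent\textbf{Signals.} For each $N$ let $(\Omega',\F',\P')$ be a filtered space, and let $k^N$ be a continuous $\F'$-martingale with values in a separable closed subspace of $\Dc$. We assume that
\begin{equation}\label{S}
\text{the laws of $k^N$ are tight in $C([0,T];\Dc)$, and the $\|k^N\|_*^2$ are uniformly integrable.}
\end{equation}
Let $\eps_N>0$ tend to zero. The perturbation is $\eps_Nk^N_T$, and $\eps_Nk^N_t$ is its forecast at time $t$. We denote by $\GG$ the product filtration on $\Omega\times\Omega'$, and by $\bar\E=\E'\E$ the expectation. After a change on a null set, every section $\tau(\cdot,\omega')$ of a $\GG$-stopping time is an $\F$-stopping time. So the results of Section \ref{S:hessian} apply for each fixed $\omega'$. We set
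\[
\Gamma(h,\tau)=\E\big[G^{\theta+h}_\tau-G^{\theta+h}_{\tau^*}\big],\qquad\Gamma_N(\tau)=\eps_N^{-2}\,\E'\big[\Gamma(\eps_Nk^N_T,\tau)\big],\qquad I_N=\tfrac12\E'\big[\Qc(k^N,k^N)\big].
\]
The next definition describes the rules which act, up to an error, as if the current forecast were exact.

\begin{Definition}
An $\F$-stopping time $\tau$ follows $k\in C([0,T];\Dc)$ with tolerance $\eta>0$ if, for every $h\in\Dc$, almost surely:
\begin{itemize}
\item $Y^{\theta+h}_t>0$ whenever $t<\tau$ and $h\geq k_t+\eta$;
\item $Y^{\theta+h}_\tau=0$ whenever $h\leq k_\tau-\eta$.
\end{itemize}
\end{Definition}

\begin{Theorem}\label{T:signal}
Let $\theta$ be regular and let \eqref{S} hold.
\begin{enumerate}[\upshape(i)]
\item $\Gamma_N(\tau)\leq I_N+o(1)$, uniformly over all $\GG$-stopping times $\tau$.
\item Let $\tau_N$ be $\GG$-stopping times such that $\tau_N(\cdot,\omega')$ follows $\eps_Nk^N(\omega')$ with tolerance $\eps_N\eta_N(\omega')$, where $\eta_N\to0$ in $L^2$. Then
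\[
\Gamma_N(\tau_N)=I_N+o(1),\qquad\bar\E|\tau_N-\tau^*|=O(\eps_N),\qquad\bar\E[G^\theta_{\tau^*}-G^\theta_{\tau_N}]=O(\eps_N^2).
\]
\end{enumerate}
\end{Theorem}

Both parts use the following decomposition. Take a grid $s_j=(j-\frac12)\delta$, $j\geq0$, with $\delta>0$ rational and $T$ not on the grid. For $n\in\N$ define
\[
A_j=\{s_j<\rho_n\leq s_{j+1}\},\qquad q_j=Q^n_{s_j}-Q^n_{s_{j+1}},\qquad\Lambda_j=A_j\cap\{\bar\rho_n\geq s_{j+2}\}.
\]
The $A_j$ form a finite partition of $\Omega$, and $\sum_jq_j=Q$. By \eqref{Qn},
\begin{equation}\label{qj}
\eps^{-2}\Delta_{\rho_n}(\eps h;A_j)\longrightarrow\tfrac12q_j(h).
\end{equation}
The left side is convex in $h$, nonnegative, and at most $C\|h\|^2$ by \eqref{growth}. Hence the convergence is uniform on compact subsets of $\Dc$. Next, let $R_n(r)=\sum_jw_{s_{j+2}}(r;\Lambda_j)$, where the sum is over the indices with $s_{j+2}<T$. By (R1), (R3) and \eqref{straddle} with $s'=s_{j+1}$,
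\begin{equation}\label{Rn}
R_n(r)\leq C_\delta r,\qquad\lim_{n\to\infty}\limsup_{r\downarrow0}R_n(r)/r=0.
\end{equation}
We first treat a deterministic path of forecasts.

\begin{Lemma}\label{L:follow}
Let $k\in C([0,T];\Dc)$.
\begin{enumerate}[\upshape(i)]
\item If $\tau$ follows $k$ with tolerance $\eta$ and $r=\|k\|_*+\eta$, then $\E|\tau-\tau^*|\leq Cr$ and $\E[G^\theta_{\tau^*}-G^\theta_\tau]\leq Cr^2$.
\item If $\tau_\eps$ follows $\eps k$ with tolerance $o(\eps)$, then, viewing $k_T$ as a constant path,
\[
\liminf_{\eps\downarrow0}\eps^{-2}\Gamma(\eps k_T,\tau_\eps)\geq\Qc(k,k_T)-\tfrac12\Qc(k,k).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
For $r>0$ put $\nu=\tau^{\theta+r}$. By the definition of $Y^{\theta-r}$ and the optimality of $\nu$,
\begin{equation}\label{two}
\begin{aligned}
\E[G^\theta_{\tau'}-G^\theta_\tau|\Fc_\tau]&\leq r\,\E[\tau'-\tau|\Fc_\tau]&&\text{if }\tau\leq\tau'\text{ and }Y^{\theta-r}_\tau=0,\\
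\E[G^\theta_\tau-G^\theta_\nu|\Fc_\tau]&\leq r\,\E[\nu-\tau|\Fc_\tau]&&\text{if }\tau\leq\nu.
\end{aligned}
\end{equation}
In (i), the choices $h=\pm r$ show that $\tau\leq\nu$ and $Y^{\theta-r}_\tau=0$. So $\tau$ and $\tau^*$ lie in $[\tau^{\theta-r},\nu]$. The expected length of this interval is at most $Cr$, by \eqref{tau_w} and (R1). Comparing both times with $\nu$ by \eqref{two} gives the second bound. We prove (ii) in two steps.

\vspace{2mm}\noindent\textsc{Step} 1. \emph{Frozen forecasts.} Fix $\eta\in(0,1)$, a grid such that $\|k_t-k_{s_j}\|\leq\eta/2$ for $t\in[s_j,s_{j+2}]$, and $n\in\N$. Let $r=\eps(\|k\|_*+1)$. Take $\eps$ so small that $r\leq2^{-n}$ and the tolerance is at most $\eps\eta/2$. Define
\[
h^\pm_j=k_{s_j}\pm\eta,\qquad\tau^\pm=\tau^{\theta+\eps h^\pm_j}\quad\text{on }A_j.
\]
The stopping times $\tau^-,\tau^+,\tau_\eps$ lie in $[\rho_n,\nu]$, and $Y^{\theta-r}$ vanishes at each of them.

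The time $\tau^\pm$ attains the supremum in $\Delta_{\rho_n}(\eps h_j^\pm;A_j)$. Therefore $h\mapsto\eps^{-1}\E[\one_{A_j}\int_{\tau^*}^{\tau^\pm}h]$ is a subgradient at $h_j^\pm$ of the left side of \eqref{qj}. A subgradient lies between the difference quotients, so this functional converges pointwise to $q_j(h_j^\pm,\cdot)$. Consequently
\begin{equation}\label{frozen}
\eps^{-1}\E[\tau^+-\tau^-]\to2\eta Q(1),\qquad\eps^{-2}\Gamma(\eps k_T,\tau^+)\to\sum_j\Big(q_j(h_j^+,k_T)-\tfrac12q_j(h_j^+)\Big).
\end{equation}

\noindent\textsc{Step} 2. \emph{Comparison of $\tau_\eps$ with $\tau^+$.} Let $\nu'=\tau^+$ on $\{\tau_\eps\leq\tau^+\}$ and $\nu'=\nu$ elsewhere. Apply the first line of \eqref{two} to $\tau_\eps\leq\nu'$, and the second to $\tau^+$ on the event $\{\tau_\eps>\tau^+\}$. Since $\eps\|k_T\|\leq r$, we obtain
\begin{equation}\label{diff}
\Gamma(\eps k_T,\tau^+)-\Gamma(\eps k_T,\tau_\eps)\leq3r\,\E[\nu'-\tau_\eps\wedge\tau^+].
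\end{equation}
We estimate the right side on $A_j$, with $s=s_{j+2}$. As $\tau_\eps$ follows $\eps k$, we have $\tau^+\geq\tau_\eps\wedge s$.
\begin{itemize}
\item If $\tau_\eps<s$, then also $\tau^-\leq\tau_\eps$. So $\nu'-\tau_\eps\wedge\tau^+\leq\tau^+-\tau^-$.
\item If $\tau_\eps\geq s$, then $\Lambda_j$ occurs, $\nu=\tau_s^{\theta+r}$, and $\tau_\eps\wedge\tau^+\geq\tau_s^{\theta-r}$.
\end{itemize}
By \eqref{tau_w}, the right side of \eqref{diff} is at most $3r(\E[\tau^+-\tau^-]+R_n(r))$. We divide by $\eps^2$ and let $\eps\to0$, $n\to\infty$, $\delta\to0$ and $\eta\to0$, in this order. The claim follows from \eqref{frozen}, \eqref{Rn} and \eqref{RS}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:signal}]
We write $\eps=\eps_N$ and $h=k^N_T$.

\vspace{2mm}\noindent\textsc{Step} 1. \emph{Proof of} (i). Apply \eqref{lattice} with the rewards $\theta_n$ and $\theta+2^{-n}$. It shows that replacing $\tau$ by $(\tau\vee\rho_n)\wedge\bar\rho_n$ lowers $\Gamma(\eps h,\tau)$ by at most $2T(\eps\|h\|-2^{-n})^+$. The mean of this quantity is $o(\eps^2)$, by \eqref{S}. We may therefore assume that $\rho_n\leq\tau\leq\bar\rho_n$.

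On $A_j$, define $\tilde\tau=\tau$ if $\tau<s_{j+2}$, and $\tilde\tau=\tau^\theta_{s_{j+2}}$ otherwise. This is a $\GG$-stopping time, and $\tilde\tau\geq\rho_n$. For each $\omega'$, \eqref{Delta_w} gives
\[
\Gamma(\eps h,\tau)-\Gamma(\eps h,\tilde\tau)\leq\sum_{j:\,s_{j+2}<T}\Delta_{s_{j+2}}(\eps h;\Lambda_j)\leq\eps\|h\|\,R_n(\eps\|h\|).
\]
The variable $\one_{A_j}\tilde\tau$ is $\Fc_T\otimes\Fc'_{s_{j+2}\wedge T}$-measurable. By the martingale property, we can replace $h$ by $k^N_{s_{j+2}}$ in $\bar\E[\one_{A_j}\int_{\tau^*}^{\tilde\tau}h]$. Hence
\[
\Gamma_N(\tilde\tau)\leq\eps^{-2}\sum_j\E'\big[\Delta_{\rho_n}(\eps k^N_{s_{j+2}};A_j)\big]=\frac12\sum_j\E'\big[q_j(k^N_{s_{j+2}})\big]+o(1),
\]
where we used \eqref{qj} and \eqref{S}. By \eqref{Qn_unif}, \eqref{RS} and \eqref{S}, the main term on the right is arbitrarily close to $I_N$, uniformly in $N$, if we take first $\delta$ small and then $n$ large. By \eqref{Rn} and \eqref{S}, $\limsup_N\eps^{-1}\E'[\|h\|R_n(\eps\|h\|)]$ tends to zero as $n\to\infty$. This proves (i).

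\vspace{2mm}\noindent\textsc{Step} 2. \emph{Proof of} (ii). Lemma \ref{L:follow}(i) gives the last two estimates. It also gives the uniformly integrable bound
\[
\eps^{-2}|\Gamma(\eps h,\tau_N)|\leq C(\|k^N\|_*+\eta_N)^2.
\]
The lower bound of Lemma \ref{L:follow}(ii) is uniform over compact sets of paths. Indeed, along a convergent sequence of paths, the distance to the limit can be absorbed in the tolerance, and changing the terminal value affects $\Gamma$ by $o(\eps^2)$, by Lemma \ref{L:follow}(i). Thus \eqref{S} yields
\[
\Gamma_N(\tau_N)\geq\E'\big[\Qc(k^N,k^N_T)-\tfrac12\Qc(k^N,k^N)\big]-o(1).
\]
The martingale property and \eqref{RS} give $\E'[\Qc(k^N,k^N_T)]=\E'[\Qc(k^N,k^N)]$. So the right side is $I_N-o(1)$, and we conclude by (i).
\end{proof}

\section{Fluctuations of the population}\label{S:fluct}

We return to the setting of Section \ref{S:problem}.

\vspace{2mm}\noindent\textbf{The influence of one player.} For $\omega=(\xi,W)$ and $p\in\XX$, let $\Xc(\omega,p)$ solve $\Xc_r=\xi+\int_0^rb^p(s,\Xc_s)ds+\sigma W_r$, and put
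\[
\Phi(\omega,p)_r=\phi(\Xc_r(\omega,p))-m_r.
\]
Then $X=\Xc(\cdot,0)$ and $\E[\Phi(\cdot,0)]=0$. Let $\Phi_1(\omega)$ and $\Phi_2(\omega)$ be the first two derivatives of $\Phi(\omega,\cdot)$ at zero. Differentiating the equation and using Gronwall's lemma, we get, uniformly in $\omega$,
\begin{equation}\label{taylor}
\begin{gathered}
|\Phi(\omega,p)_r-\Phi(\omega,p')_r|\leq C\int_0^r|p_s-p'_s|ds,\qquad|\Phi_2(p,p')_r|\leq C\|p\|_{L^2}\|p'\|_{L^2},\\
\big|\big(\Phi(\omega,p)-\Phi(\omega,0)-\Phi_1p-\tfrac12\Phi_2(p,p)\big)_r\big|\leq C\int_0^r|p_s|^3ds.
\end{gathered}
\end{equation}
Moreover $(\Phi_1p)_r=\int_0^r\nabla\phi(X_r)U_{r,s}\,\partial_yb(s,X_s,m_s)p_sds$, where $U$ is the fundamental matrix of $\partial_xb(\cdot,X,m)$. This kernel is bounded and has rank at most $d$, so it is bounded in the Hilbert-Schmidt norm. The Volterra operator $\Kc=\E[\Phi_1]$ maps bounded paths to $\frac12$-H\"older paths, and $(\mathrm{Id}-\Kc)^{-1}-\mathrm{Id}$ is a Volterra operator with bounded kernel.

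Let $\Phi^t(\cdot,p)=\E[\Phi(\cdot,p)|\Fc_t]$, obtained by integrating out the increments of $W$ after $t$. It satisfies the same bounds as $\Phi$. We define
\[
\Psi^t=(\mathrm{Id}-\Kc)^{-1}\Phi^t(\cdot,0),\qquad\Psi=\Psi^T,\qquad\beta=(\mathrm{Id}-\Kc)^{-1}\E\big[\Phi_1\Psi+\tfrac12\Phi_2(\Psi',\Psi')\big],
\]
where $\Psi'$ is a copy of $\Psi$ independent of $\omega$. The path $\Psi$ is the influence of one player on the mean field, and $(\Psi^t)_t$ is a bounded centered martingale in $\XX$.

\vspace{2mm}\noindent\textbf{The reference system.} Let $\Omega'=\Omega^{N-1}$, with coordinates $\omega^2,\dots,\omega^N$. On $\Omega\times\Omega'$ we set $X^1=X$, and we let $X^2,\dots,X^N$ solve \eqref{SDE_N}, with $\mu^N$ the empirical measure of all $N$ processes. So the first player acts on the others, but follows the limit dynamics. For $t\in[0,T]$ define the forecast $p^t\in\XX$ by
\[
m_r+p^t_r=m^N_r\quad\text{for }r\leq t,\qquad m_r+p^t_r=\int\phi\,d\P_r^{t,\mu^N_t}\quad\text{for }r\geq t.
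\]
The flow started from $\mu^N_t$ is the average over $j$ of the laws of the diffusions with drift $b^{p^t}$ started from $X^j_t$. Therefore
\begin{equation}\label{fixed}
p^t=\frac1N\chi^t+\frac1N\sum_{j=2}^N\Phi^t(\omega^j,p^t),\qquad\text{with }\ \|\chi^t\|\leq2\|\phi\|,\quad\chi^T=\Phi(\omega,0).
\end{equation}
We compare $p^t$ with
\[
\bar p^t=\frac1N\sum_{j=2}^N\Psi^t(\omega^j).
\]
For processes, $O(a_N)$ denotes a term whose $L^q$ norm is at most $C_qa_N$ for every $q<\infty$, uniformly in the time variables.

\begin{Proposition}\label{P:fluct}\quad
\begin{enumerate}[\upshape(i)]
\item $p^T=O(N^{-1/2})$, $\ p^T-\bar p^T=O(N^{-1})$, and $\ \E'[p^T]=N^{-1}(\Psi+\beta)+O(N^{-3/2})$.
\item The laws of $(\sqrt N\bar p^t)_t$ are tight in $C([0,T];\XX)$, and $\sup_t\|\bar p^t\|=O(N^{-1/2})$.
\item $\sup_t\|p^t-\bar p^t\|\leq\zeta_N$, where $\zeta_N=O(N^{-3/4})$ depends only on $\omega'$.
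\end{enumerate}
\end{Proposition}

\begin{proof}
We use the Marcinkiewicz-Zygmund inequality in Hilbert spaces: for $q\geq2$, a sum of $N$ independent centered copies of a variable $\zeta$ has $L^q$ norm at most $C_q\sqrt N\|\zeta\|_{L^q}$.

\vspace{2mm}\noindent\textsc{Step} 1. \emph{Proof of} (i). By this inequality, \eqref{fixed}, \eqref{taylor} and Gronwall's lemma, $p^t=O(N^{-1/2})$. Expanding \eqref{fixed}, we obtain
\begin{gather*}
(\mathrm{Id}-\Kc)(p^t-\bar p^t)=\frac1N\chi^t+\Pi^t(p^t)+O(N^{-3/2}),\\
\Pi^t(p)=\frac1N\sum_{j=2}^N\Big((\Phi^t_1(\omega^j)-\Kc)p+\tfrac12\Phi^t_2(\omega^j)(p,p)\Big).
\end{gather*}
The kernel of $\frac1N\sum_j(\Phi^t_1(\omega^j)-\Kc)$ is $O(N^{-1/2})$ in the Hilbert-Schmidt norm. Hence $\Pi^t(p^t)=O(N^{-1})$ and $p^t-\bar p^t=O(N^{-1})$. This in turn gives $\Pi^T(p^T)=\Pi^T(\bar p^T)+O(N^{-3/2})$. Since the $\omega^j$ are independent and $\Psi$ is centered, expanding the sums gives
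\[
\E'[\Pi^T(\bar p^T)]=\frac1N\E\big[\Phi_1\Psi+\tfrac12\Phi_2(\Psi',\Psi')\big]+O(N^{-2}).
\]
This proves (i).

\vspace{2mm}\noindent\textsc{Step} 2. \emph{Proof of} (ii). We have $\Phi^t(\omega,p)_r=P_{t\wedge r,r}\phi(\Xc_{t\wedge r}(\omega,p))-m_r$, with the transition operators for the drift $b^p$. The function $P_{a,r}\phi(x)$ is Lipschitz in $x$ and $\frac12$-H\"older in $(a,r)$. With $\gamma=|t-t'|+|r-r'|$ it follows that, uniformly in $p$,
\begin{equation}\label{holder}
|\Phi^t(\omega,p)_r-\Phi^{t'}(\omega,p)_{r'}|\leq C\big(|W_{t\wedge r}-W_{t'\wedge r'}|+\gamma^{1/2}\big).
\end{equation}
So the increments of $(t,r)\mapsto\Psi^t_r$, and hence those of $\sqrt N\bar p^t_r$, are at most $C_q\gamma^{1/2}$ in $L^q$. For fixed $(t,r)$ the laws of $\sqrt N\bar p^t_r$ are tight, by the central limit theorem in $\HH$. Kolmogorov's criterion gives (ii).

\vspace{2mm}\noindent\textsc{Step} 3. \emph{Proof of} (iii). Let $\tilde p^t$ solve \eqref{fixed} without the term $\chi^t/N$. It depends only on $\omega'$, and $\|p^t-\tilde p^t\|\leq C/N$ by Gronwall's lemma. The field $\tilde p^t_r-\bar p^t_r$ is $O(N^{-1})$ by \textsc{Step} 1. Its increments are at most $C_q\gamma^{1/2}$ in $L^q$, by \eqref{holder} and Gronwall's lemma. Combining the two bounds, its increments are at most $C_qN^{-3/4}\gamma^{1/8}$ in $L^q$. By Kolmogorov's criterion, its supremum is $O(N^{-3/4})$.
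\end{proof}

\section{Expansion of the $N$-player value}\label{S:main}

We apply Sections \ref{S:hessian} and \ref{S:signal} to the gain process \eqref{gain}. Write $\Hc'_t$, $\Hc''_t$ and $b'_t$ for $\partial_y\Hc$, $\partial_y^2\Hc$ and $\partial_yb$ evaluated at $(t,X_t,m_t)$. The two constants are
\begin{gather*}
B=\E\int_0^{\tau^*}\bigg(\Hc'_t(\Psi_t+\beta_t)+\frac12\Hc''_t(\Psi'_t,\Psi'_t)+\Hc'_t\Psi'_t\int_0^t(\sigma^{-1}b'_s\Psi'_s)\cdot dW_s\bigg)dt,\\
I=\frac12\,\E\int_{[0,T]}(-dQ_t)(k_t),\qquad\text{where }k_t=\alpha\Psi^t.
\end{gather*}
The constant $I\geq0$ is defined when $\theta$ is regular.

\begin{Theorem}\label{T:main}
Let Assumptions \textnormal{(\textbf{A$_{b,\sigma}$})}, \textnormal{(\textbf{A$_{f,g}$})} and \textnormal{(\textbf{A$_\theta$})} hold, and consider the rules \eqref{rules}. For every $\theta$,
\[
J^N(\tau^*)=V+\frac BN+O(N^{-3/2}).
\]
For every regular $\theta$, and hence for almost every $\theta$,
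\[
V^N=V+\frac{B+I}N+o\Big(\frac1N\Big),\qquad J^N(\hat\tau)=V^N-o\Big(\frac1N\Big).
\]
\end{Theorem}

\begin{proof}
We proceed in four steps.

\vspace{2mm}\noindent\textsc{Step} 1. \emph{Reduction to the reference system.} The states are uncontrolled, so the terms in \eqref{V_N} can be maximized separately. By symmetry, $V^N$ is the supremum of the reward $J^N(\tau)$ of the first player, and the rewards of the rules \eqref{rules} are those of the first player. In the reference system put
\[
\vartheta_t=\sigma^{-1}\big(b(t,X_t,m^N_t)-b(t,X_t,m_t)\big),\qquad Z_t=\exp\Big(\int_0^t\vartheta_s\cdot dW_s-\frac12\int_0^t|\vartheta_s|^2ds\Big).
\]
The process $\vartheta$ is bounded. By Girsanov's theorem, under the measure with density $Z_T$ the reference system has the law of \eqref{SDE_N}. As $\sigma$ is invertible, in both systems the filtration is generated by the $N$ states. Proposition \ref{P:reg}(i) then gives, for every $\GG$-stopping time $\tau$,
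\begin{equation}\label{JN}
J^N(\tau)=V+\bar\E\bigg[\int_0^\tau Z_tH_tdt-Z_\tau\ell_\tau\bigg],\qquad H_t=\Hc(t,X_t,m^N_t)-\Hc(t,X_t,m_t).
\end{equation}
It also gives $\bar\E[\ell_\tau]=\bar\E[G^\theta_{\tau^*}-G^\theta_\tau]$. By Proposition \ref{P:fluct}(i) and the Burkholder-Davis-Gundy inequality,
\begin{equation}\label{Z}
\sup_t|Z_t-1|=O(N^{-1/2}),\qquad Z_t=1+\int_0^t(\sigma^{-1}b'_s\bar p^T_s)\cdot dW_s+O(N^{-1}).
\end{equation}

\noindent\textsc{Step} 2. \emph{The mean field rule.} In the reference system $\tau^*_1=\tau^*$, which depends only on $\omega$, and $\ell_{\tau^*}=0$. Taylor's formula and \eqref{Z} give
\[
Z_tH_t=\Hc'_tp^T_t+\frac12\Hc''_t(\bar p^T_t,\bar p^T_t)+\Hc'_t\bar p^T_t\int_0^t(\sigma^{-1}b'_s\bar p^T_s)\cdot dW_s+O(N^{-3/2}).
\]
We integrate in $\omega'$. For the first term we use Proposition \ref{P:fluct}(i). The next two terms are quadratic in $\bar p^T$, so their means are $(N-1)/N^2$ times those of the same expressions in $\Psi'$. Inserting this in \eqref{JN} proves the first claim.

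\vspace{2mm}\noindent\textsc{Step} 3. \emph{Upper bound.} Let $\theta$ be regular, and set
\[
\eps=\eps_N=\frac{\sqrt{N-1}}N,\qquad k^N_t=\eps^{-1}\alpha\bar p^t.
\]
By Proposition \ref{P:fluct}(ii), the martingales $k^N$ satisfy \eqref{S}. They are normalized sums of independent centered copies of $k$, and $\Qc$ is bilinear, so $I_N=I$. Furthermore,
\[
r^N_t:=Z_tH_t-\eps k^N_T(t,X_t)=O(N^{-1}).
\]
Fix $\eta\in(0,\frac12)$. Since $\ell$ is bounded and nonnegative, $|Z_\tau-1|\ell_\tau\leq\eta\ell_\tau+C\eta^{-3}|Z_\tau-1|^4$. By \eqref{JN} and \eqref{Z}, uniformly in $\tau$,
\begin{equation}\label{key}
\bigg|J^N(\tau)-J^N(\tau^*)-\eps^2\Gamma_N(\tau)-\bar\E\int_{\tau^*}^\tau r^N_tdt\bigg|\leq\eta\,\bar\E[\ell_\tau]+C_\eta N^{-2}.
\end{equation}
For $a>0$ we have $(|r^N|-\eta|M|)^+\leq a\one_{\{|M|\leq a/\eta\}}+|r^N|^2/a$. Take $a=N^{-2/3}$. Lemma \ref{L:loss} and (R1) yield
\[
\bar\E\int_{\tau^*}^\tau r^N_tdt-\eta\,\bar\E[\ell_\tau]\leq\bar\E\int_0^T(|r^N_t|-\eta|M_t|)^+dt\leq C_\eta N^{-4/3}.
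\]
Since $\eps^2\Gamma_N(\tau)=\bar\E[\int_{\tau^*}^\tau\eps k^N_T-\ell_\tau]$, it follows that
\[
J^N(\tau)-J^N(\tau^*)\leq(1-2\eta)\,\E'\Big[\Gamma\Big(\frac{\eps}{1-2\eta}k^N_T,\tau\Big)\Big]+C_\eta N^{-4/3}.
\]
We apply Theorem \ref{T:signal}(i) with $\eps_N/(1-2\eta)$ in place of $\eps_N$, and then let $\eta\to0$. This gives
\[
\limsup_{N\to\infty}N\big(V^N-J^N(\tau^*)\big)\leq I.
\]

\noindent\textsc{Step} 4. \emph{The empirical rule.} By \eqref{Vtilde} and Proposition \ref{P:reg}(ii),
\[
\tilde V(t,X_t,\mu^N_t)=u^{h^{[p^t]}}(t,X_t).
\]
By Propositions \ref{P:reg}(ii) and \ref{P:fluct}(ii)--(iii),
\[
\sup_t\big\|h^{[p^t]}-\eps k^N_t\big\|\leq C\Big(\sup_t\|\bar p^t\|+\zeta_N\Big)^{4/3}+C\zeta_N=:\eps\eta_N,
\]
where $\eta_N=O(N^{-1/6})$ depends only on $\omega'$. Now $Y^{\theta+h}_t=(u^h-g)(t,X_t)$, and $u^h$ is nondecreasing in $h$. Hence, for each $\omega'$, the time $\hat\tau=\hat\tau_1$ follows $\eps k^N$ with tolerance $\eps\eta_N$. Theorem \ref{T:signal}(ii) gives
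\[
\Gamma_N(\hat\tau)\to I,\qquad\bar\E[\ell_{\hat\tau}]=O(N^{-1}),\qquad\bar\E|\hat\tau-\tau^*|=O(N^{-1/2}).
\]
By the Cauchy-Schwarz inequality, $\bar\E\int_{\tau^*}^{\hat\tau}r^N_tdt=O(N^{-5/4})$. Since $\eta$ is arbitrary in \eqref{key}, we conclude that $N(J^N(\hat\tau)-J^N(\tau^*))\to I$. Together with $J^N(\hat\tau)\leq V^N$ and \textsc{Steps} 2 and 3, this proves the theorem.
\end{proof}

\begin{Remark}[The gain can be positive]\label{R:positive}\upshape
Let $d=1$, $\HH=\R$, $T=2$, $\sigma=1$, $b=g=0$, $\phi=\tanh$, $\mu=\frac12(\delta_{-1}+\delta_1)$ and $f(t,x,y)=1-t+\sin y$. Choose $(e_j)$ with $\sum_j\|e_j\|_{C^2}\leq\frac12$. We claim that $I>0$ for every regular $\theta$.

Here $m=0$, $\Kc=0$, $\alpha p=p$ and $\tau^*\in[\frac12,\frac32]$. For $c$ near $1$, apply the rule $\tau^*$ to the Brownian motion $c^{-1/2}W_{c\,\cdot}$ and multiply the result by $c$. This gives a stopping time with mean $c\,\E[\tau^*]$ and reward
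\[
c\,\E\int_0^{\tau^*}\big(1-ct+\theta(ct,\xi+\sqrt c\,W_t)\big)dt.
\]
The reward is of class $C^2$ in $c$ and is maximal at $c=1$. Hence $\Delta(\eps)\geq\frac12\eps(c-1)-C(c-1)^2$ for $c\geq1$ near $1$, and so $Q(1)>0$. The path $k_0(r)=\E[\tanh(\xi+W_r)|\xi]$ has constant sign and satisfies $|k_0|\geq a$ for some constant $a>0$. Testing with $\tau^{\theta+\eps a}\geq\tau^*$ shows that $Q(k_0)\geq a^2Q(1)$. By Jensen's inequality, $I\geq\frac12\E[Q(k_0)]>0$.
\end{Remark}

\begin{Remark}[Exceptional rewards exist]\label{R:necessary}\upshape
In the same example take $f(t,x,y)=\sin y$ and $\theta=0$, so that $V=0$. After observing the initial states, the planner can stop all the players either at $0$ or at $T$. By the central limit theorem, there is $c>0$ such that, for large $N$,
\[
V^N\geq\E\bigg[\Big(\int_0^T\E[\sin m^N_t\,|\,\xi^1,\dots,\xi^N]dt\Big)^+\bigg]\geq cN^{-1/2}.
\]
\end{Remark}

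\begin{Remark}\upshape
The assumptions on $\sigma$ are used to convert the interaction into a running reward and to expand the particle system. They play no role in Theorems \ref{T:hessian} and \ref{T:signal}. We have not proved the analogue of Theorem \ref{T:main} for a volatility which is degenerate or depends on the state or on the law, as is allowed in \cite{CP}.
\end{Remark}

\end{document}
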